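# How Many Gaps Must Open at Once? Tight Regret Bounds for Reward Gap Periods in Contextual Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in contextual matching markets with $N$ agents and $E$ latent environments. To cope with near-ties, Parikh, Basu, Ghosh and Sankararaman assume that in every environment all of an agent's top $N$ reward gaps are periodically large in the same round. We determine how far this assumption can be relaxed. Suppose only that every $k$ of these gaps are large together once in any $P+1$ consecutive occurrences of an environment. If $k\le\log_2E$, we construct markets in which every policy, even a centralized one, suffers linear regret. If $k>\log_2E$, the minimax regret over $T$ rounds, with the market size and the gap held fixed, is
$$\Theta\big(\log T+\min\{T,P^r\}\big),\qquad r=\min\Big\{s:\ \tbinom k0+\tbinom k1+\dots+\tbinom ks>E\Big\}.$$
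A decentralized algorithm with one shared bit attains this rate without knowing $P$. It does need a lower bound on the gaps, and we prove that this is unavoidable. In particular, no algorithm attains the gap-adaptive bound previously stated for partial rank matching.

## 1 Introduction

In a bandit matching market, agents learn their preferences over arms while competing for them, and each agent's reward is compared with that of its optimal stable partner (Gale and Shapley, 1962; Liu et al., 2020; Kong and Li, 2023). Near-ties are a basic difficulty. A tiny change in one agent's preferences can change the stable reward of another agent by a constant.

Parikh et al. (2024) proposed a contextual model in which near-ties need not be fatal. Rewards are linear in time-varying features, and the rankings in each round are set by one of $E$ latent environments. An agent can therefore learn a ranking in an easy round and reuse it in a hard one. Their analysis rests on two quantities. The *rank gap* ensures that the clear comparisons in a round rule out all inactive environments. The *reward gap period* bounds the wait for a round in which all $N$ gaps among the agent's top $N+1$ arms are large.

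In a large market, a round without a single near-tie may never come. One would like to assemble each ranking from pieces seen in different rounds. The obstacle is that the pieces do not carry the label of their environment.

*Motivating example:* Let a ranking be described by two bits, each giving the order of a pair of arms, and write $?$ for a near-tie. Suppose an agent keeps seeing the patterns $0?$, $1?$, $?0$ and $?1$. Both comparisons are regularly clear. Yet the environments could be $\{00,11\}$ or $\{01,10\}$. In either case each pattern fits exactly one environment, and the two cases disagree in every round.

Seeing the gaps one at a time is therefore not enough. We ask how many must be seen together, and what it costs to see fewer than all of them.

### 1.1 Our Contribution

We define the $k$-wise reward gap period $P$, which for $k=N$ is the period of Parikh et al. Its effect on regret is governed by
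$$r=r(k,E)=\min\Big\{s\ge1:\ \binom{k}{\le s}>E\Big\},\qquad \binom k{\le s}=\sum_{j=0}^s\binom kj,\tag{1}$$
with $r=\infty$ when $E\ge2^k$.

*Lower Bound:* Every policy suffers regret of order at least $\min\{T,(P-3k)^r/(r-1)!\}$ on some market with two-dimensional features (Theorem 4). For $k\le\log_2E$ this is linear in $T$.

*Algorithm:* The same exponent is attainable. Our algorithm pays a logarithmic exploration term plus $2E^2(P+1)^r+EN$ (Theorem 5). Thus $\lfloor\log_2E\rfloor+1$ simultaneous gaps give logarithmic regret, however large $N$ is. Table 1 shows the resulting transition.

| $k$ | $\le6$ | $7$ | $8$ | $9$–$13$ | $14$–$99$ | $\ge100$ |
|---|---|---|---|---|---|---|
| Regret beyond $\log T$ | $T$ | $P^5$ | $P^4$ | $P^3$ | $P^2$ | $P$ |

*Table 1: Optimal orders for $E=100$, $N\ge2k+4$ and a long horizon.*

*Unknown Gaps:* Our algorithm takes a gap parameter as input. The bound stated by Parikh et al. for their algorithm IETP-GS needs no such input. We show that every policy violates that bound, by a factor of order $T/\log^2T$ on one market if it meets the bound on another (Theorem 8).

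### 1.2 Related Work

*Markets and Bandits:* Logarithmic lower bounds for static markets are due to Sankararaman et al. (2021), and Basu (2025) exploits partial rankings in static markets. In contextual markets, Li et al. (2022) assume a uniform gap. For stochastic contexts, Lin et al. (2026) obtain polylogarithmic regret when all gaps are large together with high probability. For adversarial contexts, they weaken the benchmark in rounds with a small gap. Our upper bound keeps the exact benchmark even if every round has a near-tie. Our lower bounds use a familiar device, in which one agent's near-tie decides the stable rewards of others (Liu et al., 2020; Lin et al., 2026).

*Latent Rankings:* The closest work outside matching is that of Mao and Wu (2022). They show that groups of $\lfloor\log_2E\rfloor+1$ pairwise comparisons are necessary and sufficient to identify a mixture of $E$ permutations from exact marginal distributions. Given only the supports of the marginals, their algorithm uses groups of $E+1$ comparisons. We borrow their idea of contrasting even and odd sets of adjacent swaps. Our agents have no marginal distributions, because an adversary chooses both the arrivals and the visible gaps. We show that the rank gap nevertheless yields the same threshold. The exponent (1) comes from the unequal arrival rates that such an adversary can create. Carlsson et al. (2026) study a single agent whose candidate orders are known and whose latent state is fixed.

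*Partial Identification:* Our upper bound repeatedly removes rankings that a few coordinates identify. This idea comes from partial identification (Wigderson and Yehudayoff, 2016) and recursive teaching (Doliwa et al., 2014). We apply it to the symmetric difference of two competing hypotheses, which gives the exact exponent.

### 1.3 Preliminaries and Notation

Let $[n]=\{1,\dots,n\}$. A *list* $\sigma$ is an ordered tuple of $N$ distinct arms. We write $j\succ_\sigma j'$ if $j$ is listed and $j'$ is either listed later or not listed. Two lists *agree at position $p$* if their first $p$ arms form the same set. They *agree on* $S\subseteq[N]$ if they agree at every $p\in S$. Distinct lists disagree at some position.

We use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14 and 15).

- If two markets differ only in the means of their unit-variance Gaussian rewards, the divergence $\mathrm{KL}(\mathbb P,\mathbb P')$ between the laws of the history is the $\mathbb P$-expected sum of $(\mu-\mu')^2/2$ over the observed rewards.
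- Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- The Bretagnolle–Huber inequality states that $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $F$.

## 2 Problem Setup

### 2.1 Contextual Matching Market

We use the model of Parikh et al. (2024), with means normalized to $[0,1]$. There are $N$ agents and $K\ge N$ arms. In round $t\le T$, agent $i$ sees features $x_{ij}(t)\in\mathbb R^d$ of norm at most $L$. Its means $\mu_{ij}(t)=\langle x_{ij}(t),\theta_i\rangle$ are distinct across arms, and $\theta_i$ is unknown. The feature sequence is fixed in advance but revealed round by round.

Each agent proposes to one arm, and each arm accepts its favorite proposer. An accepted agent receives its mean plus independent, centered, 1-subgaussian noise. A rejected agent learns of the rejection and receives zero. A shared board is available, of which our algorithm uses one bit.

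### 2.2 Environment and Regret

There are at most $E$ environments, each fixing the rankings on both sides of the market. The active environment $e(t)$ is arbitrary and unobserved, and the means in round $t$ are ordered accordingly. Let $\rho_i^e$ be the list of agent $i$'s top $N$ arms in environment $e$, and let $m^*(e)$ be the agent-optimal stable matching. If $m_i(t)$ denotes the match of agent $i$, its regret is
$$R_T^{(i)}=\sum_{t=1}^T\mathrm{reg}_i(t),\qquad \mathrm{reg}_i(t)=\mu_{i,m_i^*(e(t))}(t)-\mu_{i,m_i(t)}(t).$$
We keep both assumptions of Parikh et al.

**Assumption 1.** For each agent $i$, the lists $\rho_i^e$ are distinct across environments.

**Assumption 2.** For each agent $i$, there are $\lfloor K/d\rfloor\ge1$ disjoint groups of $d$ arms such that $\lambda_{\min}\big(\sum_{j}x_{ij}(t_j)x_{ij}(t_j)^\top\big)\ge\kappa$. Here the sum runs over any one group, and the rounds $t_j$ are arbitrary.

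Their *rank gap*, taken to be infinite if there is only one environment, is
$$\Delta_{\rm rank}=\min_{i,t}\ \min_{e\ne e(t)}\ \max\big\{\mu_{ij}(t)-\mu_{ij'}(t):\ j\succ_{\rho_i^{e(t)}}j',\ \ j'\succ_{\rho_i^e}j\big\}.$$

### 2.3 The $k$-wise Reward Gap Period

For $p\in[N]$, let $g_{i,p}(t)$ be the difference between the $p$-th and $(p+1)$-th largest means of agent $i$ in round $t$. It is infinite if $p=K$.

**Definition 3.** For $k\in[N]$, the *$k$-wise reward gap period* $P^{(k)}(\Delta)$ is the least integer $P\ge0$ with the following property. For every agent $i$, environment $e$ and set $S\subseteq[N]$ with $|S|\le k$, any $P+1$ consecutive occurrences of $e$ include a round in which $g_{i,p}(t)\ge\Delta$ for all $p\in S$.

In the notation of Parikh et al., $P^{(N)}(\Delta)=\max_eP_e(\Delta)$. Smaller $k$ can give a far smaller period, as two examples show.

- Suppose each occurrence of an environment has one near-tie, whose position moves cyclically. Then $P^{(k)}\le k$ for all $k<N$, although no round has all its gaps large.
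- Suppose each gap is large independently with probability $1/2$. A union bound over agents, sets and starting rounds gives $P^{(k)}\le2^k\log(N^{k+1}T^2)$ with probability at least $1-1/T$. The expected wait for all $N$ gaps is $2^N$.

Let $\mathcal M(k,E,P,\Delta)$ be the class of markets with at most $E$ environments that satisfy Assumptions 1 and 2, $\Delta_{\rm rank}\ge\Delta$ and $P^{(k)}(\Delta)\le P$.

## 3 Regret Lower Bound

In all our lower bounds, a *policy* may be centralized and randomized. It sees the features and rewards of all agents as they arrive, and it may know the arms' rankings.

### 3.1 Cube Markets

Fix $k\ge1$ and $N\ge2k+4$. Let $K=2N$, $d=2$, $\gamma=1/(8N)$ and $0<\varepsilon\le\gamma/2$. The noise is standard Gaussian. Every arm always ranks the agents as $1\succ2\succ\dots\succ N$.

*Environments:* Choose orderings $\pi_i$ of the arms in $[N]$ that begin as follows:
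$$\pi_1=(1,2,\dots),\quad\pi_2=(1,3,\dots),\quad\pi_3=(2,3,\dots),\quad\pi_i=(i,\dots)\ \text{ for }i\ge4.$$
For $c\in\{0,\dots,k\}$, put $p_1(c)=2c+1$ and $p_i(c)=2c+3$ for $i\ge2$. Environments are strings $z=(z_0,\dots,z_k)\in\{0,1\}^{k+1}$. The list $\pi_i^z$ is obtained from $\pi_i$ by swapping positions $p_i(c)$ and $p_i(c)+1$ for every $c$ with $z_c=1$.

*Features:* Set $u_{i,p}=1-2p\gamma$ if $p=1$ or $(i,p)=(1,2)$, and $u_{i,p}=\frac12-2p\gamma$ otherwise. Each arm $j>N$ always has feature $(j/(16N),1)$. The other features depend on the type of the round.

- In the *vertex round* $z$, agent $i$ sees the feature $(u_{i,p},0)$ on arm $\pi_i^z(p)$.
- Let $z$ and $z'$ differ only in bit $c$, and let $z$ be the one with an even number of ones. The *edge round* $\{z,z'\}$, of *direction* $c$, is the vertex round $z$ with one change per agent. For $p=p_i(c)$, arm $\pi_i^z(p+1)$ gets the feature $(u_{i,p},-1)$.

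In market $+$ every agent has $\theta_i=(1,\varepsilon)$, and in market $-$ every agent has $\theta_i=(1,-\varepsilon)$. An edge round thus has the same features in both markets. Its environment is the even endpoint in market $+$ and the odd endpoint in market $-$.

### 3.2 A Multiscale Schedule

The *depth* of $z$ is $z_1+\dots+z_k$. The *central edge* joins the two vertices of depth zero. It hides the bit $z_0$, which decides the stable matching, so we want to repeat it as often as possible.

After about $P$ repetitions, the period forces both endpoints to show $z_0$. They do so on edges leading to depth one, which keeps the two markets indistinguishable. The vertices of depth one occur about $P$ times less often. When their own deadlines arrive, they use edges leading to depth two, and so on until the supply of environments runs out.

Formally, let the block $G_0$ consist of the central edge. For $j\ge1$, let the block $G_j$ list, once each, all edges with an endpoint of depth at most $j-1$. Put $q=P-3k$, $q_0=q$ and $q_j=\lceil q/j\rceil$ for $j\ge1$. With powers denoting repetition, define
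$$W_0=G_0,\qquad W_{j+1}=W_j^{\,q_j}\,G_{j+1}.$$
The *schedule* is $W_{r-1}^{\,q_{r-1}}$ if $r<\infty$, and $W_{k+1}W_{k+1}\cdots$ if $r=\infty$. In both cases it is truncated at $T$ rounds.

**Theorem 4.** Let $k,E\ge1$, $N\ge2k+4$, $P\ge35k$ and $\Delta\le1/(8N)$. For every $T$ and every policy, there is a market in $\mathcal M(k,E,P,\Delta)$, with $K=2N$, $d=2$, $L=\sqrt2$ and $\kappa=1/64$, in which
$$\max_i\mathbb E[R_T^{(i)}]\ \ge\ \frac1{12}\min\Big\{T,\ \frac{(P-3k)^r}{(r-1)!}\Big\}.$$
When $E\ge2^k$, the right-hand side is to be read as $T/12$.

The proof is in Appendix A.

**Remark on the Range of $P$:** A condition of the form $P=\Omega(k)$ is necessary. If $P<k$, then $P^{(k)}\le P$ already implies $P^{(N)}\le P$. Otherwise we could pick one small gap from each of $P+1$ consecutive occurrences and obtain a violating set $S$.

## 4 Minimum-Period Gale–Shapley Algorithm

Our algorithm, MP-GS, first explores for $\tau$ rounds, where $\tau$ is the least multiple of $K$ with
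$$\tau\ge\frac{256\,dL^2\,(2d+\log(NT))}{\kappa\Delta^2}.$$
Agent $i$ then freezes its least squares estimate $\hat\theta_i$ and uses $\hat\mu_{ij}(t)=\langle x_{ij}(t),\hat\theta_i\rangle$. Its *candidates* in round $t$ are the lists that contradict no clear comparison:
$$C_i(t)=\{\sigma:\ \hat\mu_{ij'}(t)-\hat\mu_{ij}(t)\le\Delta/2\ \text{ whenever }j\succ_\sigma j'\}.$$
Round $t$ *reveals* position $p$ if the $p$-th and $(p+1)$-th largest estimates differ by more than $\Delta/2$, or if $p=K$. It reveals a set $S$ if it reveals every position in $S$.

*Explanations:* Fix an agent $i$ and a time $t$. The *rounds of a list* $\sigma$ are those $s\in(\tau,t]$ with $\sigma\in C_i(s)$. An *explanation* is a set $B$ of at most $E$ lists such that $|B\cap C_i(s)|=1$ for all $s\in(\tau,t]$. Its *period* is the least $P'\ge0$ such that, for every $\sigma\in B$ and $|S|\le k$, any $P'+1$ consecutive rounds of $\sigma$ include one that reveals $S$.

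Each agent acts on an explanation of least period and keeps a Gale–Shapley pointer for each list it uses. A wrong explanation can corrupt other agents' pointers, and the shared bit repairs them.

---

**Algorithm 1: MP-GS (at agent $i$)**

1. For $t\le\tau$, propose to arm $((i+t)\bmod K)+1$. Then compute $\hat\theta_i$.
2. For each $t>\tau$, with the shared bit reset to $1$:
   1. Let $B_i(t)$ be an explanation of least period, or $\emptyset$ if none exists.
   2. Delete the pointers of all lists outside $B_i(t)$.
   3. If $B_i(t)\cap C_i(t)$ is a single list, call it $\sigma$. Otherwise propose to arm $1$ and skip the remaining steps.
   4. If $\sigma$ has no pointer, write $0$ to the shared bit.
   5. Read the shared bit. If it is $0$, set $\mathrm{ptr}[\sigma]\gets1$.
   6. Propose to $\sigma(\mathrm{ptr}[\sigma])$. If rejected, set $\mathrm{ptr}[\sigma]\gets\min\{\mathrm{ptr}[\sigma]+1,N\}$.

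---

### 4.1 Regret Analysis

**Theorem 5.** On every market in $\mathcal M(k,E,P,\Delta)$ with $E<2^k$, MP-GS gives each agent
$$\mathbb E[R_T^{(i)}]\ \le\ \frac{256\,dL^2\,(2d+\log(NT))}{\kappa\Delta^2}+K+E(D+N),\qquad D=2EP(P+1)^{r-1}.$$
Whenever $k\ge\min\{E,N\}$, the same bound holds with $D=P$, even if $E\ge2^k$.

The first two terms pay for exploration. Each environment then costs at most $D$ before all agents hold its list for good, and at most $N$ for Gale–Shapley. The proof is in Appendix B.

**Corollary 6.** Fix $k$, $E$ and $N\ge2k+4$. Take $K,d,L,\kappa$ as in Theorem 4 and $\Delta=1/(16N)$. Uniformly over $P\ge35k$ and $T\ge2$,
$$\inf_{\text{policies}}\ \sup_{\mathcal M(k,E,P,\Delta)}\ \max_i\mathbb E[R_T^{(i)}]=\Theta\big(\log T+\min\{T,P^{\,r(k,E)}\}\big).$$

The proof is in Appendix C.

**Remark on Regret Scaling:** In the setting of Corollary 6, regret linear in the period is possible exactly when $k\ge E$, and regret logarithmic in $T$ is possible exactly when $k>\log_2E$. A finite $r$ is at most $\log_2E+1$, since $E\ge\binom k{\le r-1}\ge2^{r-1}$. We do not determine the coefficient of $P^r$. For large $P$, our bounds place it between $1/(12(r-1)!)$ and $2E^2$.

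### 4.2 A Faster Variant

MP-GS finds its explanation by exhaustive search. When $P$ is known, a counting test reaches the same threshold on $k$ at the price of doubling the exponent.

**Proposition 7.** Let $E<2^k$ and let $P$ be known. Step 2.1 can be replaced by a procedure running in time $N^k\,\mathrm{poly}(K,E,T)$, so that the bound of Theorem 5 holds with $D=(E(P+1))^{2r}$.

The procedure and its proof are in Appendix D.

## 5 The Rank Gap Cannot Be Adapted To

Parikh et al. state that IETP-GS, which is given no gap information, has regret of order
$$\min_{\Delta>0}\Big(\frac{d^2L^2\log T}{\kappa\Delta^2}+\sum_eP_e(\Delta)\Big)+\frac{d^2L^2\log T}{\kappa\Delta_{\rm rank}^2}+EN^2+Nd.\tag{2}$$
This suggests that the input $\Delta$ could be removed from MP-GS. It cannot, even for $k=N$.

**Theorem 8.** For $T\ge4$ and $0<\varepsilon\le1/96$, there are two markets satisfying Assumptions 1 and 2 with $N=6$, $K=12$, $d=2$, $L=\sqrt2$ and $\kappa=1/64$. Each has exactly two environments, both of which occur, and the following hold.

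1. In market $+$, $\Delta_{\rm rank}\ge1/48$ and $P_e(1/48)\le1$ for both environments.
2. In market $-$, $\Delta_{\rm rank}\ge\varepsilon$ and $P_e(\varepsilon)=0$ for both environments.
3. Let $1\le R\le10^{-8}\min\{T,\varepsilon^{-2}\}$. If a policy gives every agent expected regret at most $R$ in market $+$, then agent 2 has expected regret at least $T/8$ in market $-$.

The proof is in Appendix E. A trade-off of a similar kind arises in adapting to an unknown reward range (Hadiji and Stoltz, 2023).

Suppose a policy met (2) up to a constant factor. Its regret in market $+$ would be at most $R=C\log T$, with $C$ independent of $\varepsilon$. Take $T$ large and $\varepsilon=10^{-4}/\sqrt R$. Then (2) is $O(\log^2T)$ in market $-$, while the regret there is at least $T/8$. So no policy meets (2).

The published argument charges only the occurrences of environments that are still undiscovered. However, partial rank matching is disabled until all $E$ lists are stored, so occurrences of discovered environments can be lost as well. Theorem 5 with $k=N$ is a valid replacement when $\Delta$ is known. Our example does not contradict the uniform-gap bound that Parikh et al. give for ETP-GS.

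## 6 Conclusion and Future Work

The requirement that all $N$ gaps open together can be reduced to $\lfloor\log_2E\rfloor+1$ gaps, and in general no further. Above this threshold, the optimal regret is polynomial in the period, with degree given by (1). It remains open whether this degree is attainable in the running time of Proposition 7. The optimal coefficient of $P^r$ and the exact degree for $k<N<2k+4$ are also open.

## A Proof of Theorem 4

**Proof Sketch:** We check that both cube markets belong to the class and that most of the schedule is the central edge. On that edge, no matching serves the benchmarks of both markets. A change of measure completes the proof.

### A.1 Intermediate Lemmas

Put $H=1-2\gamma$ and $h=\frac12-4\gamma$, so that $\frac12\le H-h\le1$.

**Lemma 9.** Both cube markets have the following properties.

(a) The means are distinct, lie in $(0,1)$, and are ordered as claimed in Section 3.1. In an edge round of direction $c$, agent $i$'s gap at position $p_i(c)$ is $\varepsilon$. All other gaps $g_{i,p}(t)$ are at least $\gamma$.

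(b) Assumptions 1 and 2 hold with $L=\sqrt2$ and $\kappa=1/64$.

(c) If no edge used has both endpoints in the set of environments, then $\Delta_{\rm rank}\ge\gamma$.

(d) The stable matching gives arms $(1,3,2)$ to agents $(1,2,3)$ if $z_0=0$, and arms $(2,1,3)$ if $z_0=1$. Each agent $i\ge4$ gets arm $i$.

(e) Agent 1 has mean above $h$ only on arms 1 and 2, and in market $+$ its largest mean is $H$. Every other agent has mean $H$ on $\pi_i(1)$, mean $h$ on $\pi_i(2)$, and mean at most $h-\gamma$ elsewhere.

*Proof.* (a) The values $u_{i,p}$ lie in $[\frac14,H]$ and decrease by at least $2\gamma$ with each position. An edge round moves the mean $u_{i,p+1}$ to $u_{i,p}-\varepsilon$ in market $+$ and to $u_{i,p}+\varepsilon$ in market $-$. The arms $j>N$ have distinct means in $(\frac1{16}-\varepsilon,\frac18+\varepsilon]$, in a fixed order. The claims follow from $\varepsilon\le\gamma/2\le1/96$.

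(b) Different strings give every agent different lists. For Assumption 2, group arm $j\le N$ with arm $N+j$. At any two times, their features are $(u,v)$ and $(u',1)$ with $u\in[\frac14,1]$, $v\in\{0,-1\}$ and $u'\in(0,\frac18]$. The sum of their outer products has determinant $(u-u'v)^2\ge1/16$ and trace at most $4$. Its least eigenvalue is therefore at least $1/64$.

(c) Any inactive environment differs from the active one in a bit other than the direction of the round, if the round has one. The corresponding pair of arms is inverted, and its gap is at least $\gamma$ by (a).

(d) The arms share one ranking, so the unique stable matching lets agents $1,2,\dots$ choose in turn. The first two entries of $\pi_i$ are never swapped for $i\ge2$.

(e) This follows from the values $u_{i,p}$ and the description of the means in (a). ∎

**Lemma 10.** Let $n$ be the length of the schedule, and let $P\ge35k$.

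(a) The schedule touches at most $E$ vertices of each parity.

(b) For every vertex $v$, any $P+1$ consecutive scheduled edges at $v$ include all $k+1$ directions.

(c) At least $7n/8$ of the rounds are the central edge.

(d) If $r<\infty$, then $n\ge\min\{T,q^r/(r-1)!\}$. Otherwise $n=T$.

*Proof.* (a) If $r<\infty$, only blocks $G_j$ with $j\le r-1$ occur, so only vertices of depth at most $r-1$ are touched. Each choice of $(z_1,\dots,z_k)$ extends to exactly one vertex of each parity. This gives at most $\binom k{\le r-1}\le E$ vertices of each parity. If $r=\infty$, there are $2^k\le E$ vertices of each parity in total.

(b) Let $v$ be a touched vertex of depth $j$. A block $G_{j'}$ contains no edge at $v$ if $j'<j$, exactly $\max\{j,1\}$ such edges if $j'=j$, and all $k+1$ of them if $j'>j$. By the recursion, a stretch of the schedule without a block of index above $j$ meets at most $q_j$ blocks $G_j$.

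A run of consecutive edges at $v$ that misses some direction cannot span a whole block of index above $j$. It takes at most $k$ edges from such a block at each of its two ends. Its length is therefore at most
$$2k+q_j\max\{j,1\}\le q+3k=P.$$

(c) For $j\ge1$, the word $W_j$ contains $\Pi_j=q_0\cdots q_{j-1}\ge q^j/(j-1)!$ blocks $G_0$. Every block $G_j$ ends its own copy of $W_j$, and these copies are disjoint. So if the truncated schedule has $n_0$ blocks $G_0$, it meets at most $n_0/\Pi_j$ blocks $G_j$. For $1\le j\le k+1$,
$$|G_j|\le2(k+1)\binom k{\le j-1}\le4k\binom{k+j-1}{j-1}\le\frac{2(2k)^j}{(j-1)!}.$$
Since $q\ge32k$, we get $n-n_0\le2n_0\sum_{j\ge1}16^{-j}\le n_0/7$.

(d) For finite $r$, the untruncated schedule contains $\Pi_r$ blocks $G_0$. For $r=\infty$ it is infinite. ∎

### A.2 Regret

Run the schedule in both markets with $\varepsilon=\min\{\gamma/2,\ 1/(32\sqrt{nN})\}$. Fill any remaining rounds with the vertex round $00\cdots0$ in market $+$ and the vertex round $10\cdots0$ in market $-$.

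*Membership in the class:* The environments of market $+$ are even and those of market $-$ are odd. By Lemma 10(a), each market has at most $E$ environments. By Lemma 9(c), $\Delta_{\rm rank}\ge\gamma$.

Fix an agent $i$ and a set $S$ with $|S|\le k$. Some direction $c$ has $p_i(c)\notin S$. By Lemma 9(a), all gaps in $S$ are at least $\gamma$ in every edge round of direction $c$ and in every vertex round. The scheduled occurrences of an environment $v$ are exactly the edges at $v$. Lemma 10(b) therefore gives $P^{(k)}(\gamma)\le P$. Since $\Delta\le\gamma$, both markets lie in $\mathcal M(k,E,P,\Delta)$.

*Conflict between the benchmarks:* Let $\mathrm{reg}_i^\pm(t)$ be the regret that the matching realized in round $t$ gives agent $i$ in market $\pm$. For $t\le n$, put
$$F_t=\mathrm{reg}_1^+(t)+\mathrm{reg}_3^+(t)+\mathrm{reg}_2^-(t).$$
At most two of these three agents hold an arm in $\{1,2\}$. By Lemma 9(e), the three realized means in $F_t$ sum to at most $2H+h$. By Lemma 9(d), the three stable means sum to $3H$ on the central edge, and to at least $H+2h$ on every edge. Thus $F_t\ge\frac12$ on the central edge, and $F_t\ge-1$ always. By Lemma 10(c), every history satisfies
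$$\sum_{t\le n}F_t\ge\frac{7n}{16}-\frac n8=\frac{5n}{16}.$$

*Change of measure:* Up to round $n$, the two markets have the same features and arm rankings, and their means differ by at most $2\varepsilon$. Hence $\mathrm{KL}\le2nN\varepsilon^2$ and $\mathrm{TV}\le1/32$. The variable $\sum_{t\le n}\mathrm{reg}_2^-(t)$ lies in $[-n,n]$, so its expectations in the two markets differ by at most $n/16$.

After round $n$, agents 1 and 3 in market $+$ and agent 2 in market $-$ have their favorite arms as stable partners. Their regret in those rounds is nonnegative. Therefore
$$\mathbb E^+[R_T^{(1)}]+\mathbb E^+[R_T^{(3)}]+\mathbb E^-[R_T^{(2)}]\ge\frac{5n}{16}-\frac n{16}=\frac n4.$$
One of the three terms is at least $n/12$, and Lemma 10(d) completes the proof. ∎

## B Proof of Theorem 5

**Proof Sketch:** On a good event, the true lists form an explanation of period at most $P$. We show that two such explanations can disagree in only a bounded number of rounds. An environment that has occurred more often than this belongs to every later chosen explanation, and Gale–Shapley then runs undisturbed. We assume $\tau<T$, since otherwise the bound is trivial.

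### B.1 Good Event Construction

Let $\mathcal G$ be the event that $|\hat\mu_{ij}(t)-\mu_{ij}(t)|<\Delta/4$ for all $i$, $j$ and $t>\tau$. Let $A_i$ be the set of true lists $\rho_i^e$ of agent $i$.

**Lemma 11.** (a) $\mathbb P(\mathcal G)\ge1-1/T$.

(b) If round $t$ reveals $S$, then all lists in $C_i(t)$ agree on $S$.

(c) On $\mathcal G$, for every $t>\tau$ we have $A_i\cap C_i(t)=\{\rho_i^{e(t)}\}$, and $A_i$ is an explanation of period at most $P$.

*Proof.* (a) Exploration is deterministic and free of collisions. Each cycle of $K$ rounds covers every group of Assumption 2. Hence agent $i$'s design matrix $\Sigma=\sum_{s\le\tau}x_sx_s^\top$ satisfies
$$\lambda_{\min}(\Sigma)\ge\frac\tau K\Big\lfloor\frac Kd\Big\rfloor\kappa\ge\frac{\tau\kappa}{2d}.$$
Write $\hat\theta_i-\theta_i=\Sigma^{-1/2}\xi$, where $\xi=\Sigma^{-1/2}\sum_sx_s\eta_s$ and $\eta_s$ is the noise. For every unit vector $u$, the variable $\langle u,\xi\rangle$ is 1-subgaussian. A $\frac12$-net of the sphere with at most $5^d$ points gives $\mathbb P(\|\xi\|\ge\beta)\le5^de^{-\beta^2/8}$. This is at most $1/(NT)$ for $\beta^2=8(2d+\log(NT))$. When $\|\xi\|<\beta$, every error of agent $i$ is less than $L\beta\sqrt{2d/(\tau\kappa)}\le\Delta/4$. A union bound over agents proves (a).

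(b) Let $p$ be revealed, and let $U$ be the $p$ arms with the largest estimates. Suppose the first $p$ arms of $\sigma$ do not form $U$. Then $j\succ_\sigma j'$ for some $j\notin U$ and $j'\in U$. Since $\hat\mu_{ij'}(t)-\hat\mu_{ij}(t)>\Delta/2$, we get $\sigma\notin C_i(t)$.

(c) On $\mathcal G$, each difference of means is estimated with error less than $\Delta/2$. So the active list is a candidate. Every other true list reverses a pair whose means differ by at least $\Delta_{\rm rank}\ge\Delta$, so it is not a candidate. The rounds of $\rho_i^e$ are thus exactly the occurrences of $e$ in $(\tau,t]$.

Finally, each order statistic is estimated with error less than $\Delta/4$. Position $p$ is therefore revealed whenever $g_{i,p}(t)\ge\Delta$, and Definition 3 bounds the period. ∎

### B.2 Intermediate Lemmas

For a finite set $V$ of lists and a *width* $w\ge0$, define the *peeling* $V=V_0\supseteq V_1\supseteq\cdots$ by
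$$V_{\ell+1}=\{v\in V_\ell:\ \text{for every }|S|\le w,\text{ another member of }V_\ell\text{ agrees with }v\text{ on }S\}.$$

**Lemma 12.** If $v\in V_\ell$ and $|S|\le w+1$, then at least $\binom{w+1-|S|}{\le\ell}$ members of $V$ agree with $v$ on $S$.

*Proof.* We use induction on $m=w+1-|S|$. If $m=0$ or $\ell=0$, the bound is $1$ and $v$ itself suffices.

Otherwise $|S|\le w$, so some $v'\in V_{\ell-1}$ other than $v$ agrees with $v$ on $S$. Choose a position $p$ at which they disagree, and note that $p\notin S$. The lists agreeing with $v$ on $S\cup\{p\}$ and those agreeing with $v'$ on $S\cup\{p\}$ form disjoint sets. All of them agree with $v$ on $S$. By induction, they number at least
$$\binom{m-1}{\le\ell}+\binom{m-1}{\le\ell-1}=\binom m{\le\ell}.\qquad∎$$

**Lemma 13.** Let $A$ and $B$ be explanations of period at most $P$, for the same agent and time. Then every $a\in A\setminus B$ has at most $D$ rounds, with $D$ as in Theorem 5.

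*Proof.* First let $k\ge\min\{E,N\}$. Choose a set $S$ of size at most $k$ that contains, for each $b\in B$, a position where $a$ and $b$ disagree. Every round of $a$ is also a round of some $b\in B$. By Lemma 11(b), no round of $a$ reveals $S$. Hence $a$ has at most $P$ rounds.

Now let $E<2^k$ and put $V=A\triangle B$, so that $|V|\le2E$. Each round has exactly one candidate in $A$ and exactly one in $B$. If either lies in $A\cap B$, they coincide. Otherwise both lie in $V$, and we join them by an edge. In the resulting multigraph, the edges at $v\in V$ are exactly the rounds of $v$. It suffices to bound the total number of edges by $D$.

Peel $V$ with width $k$. We claim that $|V_r|\le1$. Two distinct members of $V_r$ would disagree at some position $p$. Applying Lemma 12 to each with $S=\{p\}$ would give $|V|\ge2\binom k{\le r}>2E$, which is impossible.

Let $M_\ell$ be the number of edges with at least one endpoint outside $V_\ell$. Then $M_0=0$, and by the claim $M_r$ counts all edges.

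Consider $v\in V_\ell\setminus V_{\ell+1}$. There is a set $S_v$ of size at most $k$ on which no other member of $V_\ell$ agrees with $v$. Let $\mathrm{out}(v)$ count the edges from $v$ to $V\setminus V_\ell$. By Lemma 11(b), every round of $v$ that reveals $S_v$ is such an edge. These rounds split the other rounds of $v$ into at most $\mathrm{out}(v)+1$ runs, each of length at most $P$. So at most $P(\mathrm{out}(v)+1)$ edges join $v$ to $V_\ell$.

Every edge counted by $M_{\ell+1}$ but not by $M_\ell$ joins some such $v$ to $V_\ell$. Moreover, $\sum_v\mathrm{out}(v)\le M_\ell$, because an edge counted by $M_\ell$ has at most one endpoint in $V_\ell$. Hence
$$M_{\ell+1}\le(P+1)M_\ell+P\,|V_\ell\setminus V_{\ell+1}|.$$
Unrolling the recursion gives $M_r\le P(P+1)^{r-1}|V|\le D$. ∎

**Lemma 14.** Fix an environment. Suppose all agents start at the top of their true lists, propose at each occurrence, and move down only when rejected. Then each agent's total regret over these occurrences is at most $N-1$.

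*Proof.* By stability, every arm that agent $i$ prefers to $m_i^*$ is held in $m^*$ by another agent. So $m_i^*$ is among the top $N$ arms of $i$.

No agent is ever rejected by its stable arm. Otherwise, consider a first such rejection, of $i$ by $j=m_i^*$ in favor of $i'$. Agent $i'$ has not passed $m_{i'}^*\ne j$, so it prefers $j$ to $m_{i'}^*$. Then $(i',j)$ blocks $m^*$, a contradiction.

Each agent is thus rejected at most $N-1$ times, at a cost of at most $1$ each. Whenever it is accepted, its regret is nonpositive. ∎

### B.3 Regret

Work on $\mathcal G$. By Lemma 11(c), each $B_i(t)$ is an explanation of period at most $P$.

Fix an environment $e$. Let $t_0$ be the last round after $\tau$ in which $\rho_i^e\notin B_i(t_0)$ for some agent $i$, or $t_0=\tau$ if there is none. By Lemma 13 applied to $A_i$ and $B_i(t_0)$, environment $e$ occurs at most $D$ times in $(\tau,t_0]$.

At the end of round $t_0$, some agent $i$ has no pointer for $\rho_i^e$. By Lemma 11(c), an agent can select its list of $e$, and hence create or move its pointer, only when $e$ is active. So at the first occurrence of $e$ after $t_0$, that agent writes $0$. Every agent selects its true list in that round and sets the pointer to $1$.

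These pointers are never deleted afterwards, so nobody writes $0$ at a later occurrence of $e$. Lemma 14 now applies, and environment $e$ costs each agent at most $D+N-1$ after exploration.

Exploration costs at most $\tau$, and the complement of $\mathcal G$ contributes at most $1$ in expectation. Hence
$$\mathbb E[R_T^{(i)}]\le\tau+E(D+N-1)+1\le\tau+E(D+N).\qquad∎$$

## C Proof of Corollary 6

The upper bound follows from Theorem 5 and the trivial bound $T$. Given Theorem 4, it remains to prove a logarithmic lower bound, for which we use the standard two-point argument.

Take $\varepsilon=\Delta$ and play the central edge in every round. Compare market $+$ with the market in which only $\theta_1$ is changed to $(1,-\varepsilon)$, and denote expectation in the latter by $\mathbb E'$. Each market has one environment and all gaps at least $\Delta$, so both belong to the class. Let $R$ bound every agent's expected regret in both. Let $Z$ count the rounds in which agent 1 does not hold arm 1.

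In market $+$, agents 1 and 3 have nonnegative regret in every round. In each round counted by $Z$, one of them loses at least $\frac12$. So $\mathbb E^+Z\le4R$. In the other market, agent 2 has nonnegative regret and loses at least $\frac12$ in each round not counted by $Z$. So $\mathbb E'[T-Z]\le2R$.

Only agent 1's rewards differ between the markets, and its mean on arm 1 does not. Thus $\mathrm{KL}\le2\Delta^2\,\mathbb E^+Z\le8\Delta^2R$. Markov's inequality and the Bretagnolle–Huber inequality, applied to $\{Z>T/2\}$, give
$$12R/T\ge\tfrac12e^{-8\Delta^2R}.$$
Therefore $R\ge\min\{\sqrt T/24,\ \log T/(16\Delta^2)\}=\Omega(\log T)$. ∎

## D Proof of Proposition 7

Fix an agent, drop its index, and put $Q=P+1$. The agent keeps a growing set $B$, initially empty. A round $s\in(\tau,t]$ is *unexplained* if $C(s)\cap B=\emptyset$.

Let $n(\sigma,S)$ count the unexplained rounds that reveal $S$ and whose candidates agree with $\sigma$ on $S$. Let $n(\sigma,S,p)$ count those among them that also reveal $p$ and whose candidates disagree with $\sigma$ at $p$. In each round, the agent repeatedly adds to $B$ any list $\sigma$ for which some $S$ with $|S|\le k-1$ satisfies
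$$n(\sigma,S)\ge EQ\,\big(1+\max_pn(\sigma,S,p)\big).\tag{3}$$
Work on $\mathcal G$, and let $f(a)$ be the number of rounds of a true list $a\in A$.

*Only true lists are added.* Assume inductively that $B\subseteq A$. The unexplained rounds are then exactly the rounds of the lists in $A\setminus B$. Suppose (3) holds. Some $a\in A\setminus B$ accounts for at least a $1/E$ fraction of the rounds counted by $n(\sigma,S)$. This list agrees with $\sigma$ on $S$, and $f(a)\ge Q(1+n(\sigma,S,p))$ for every $p$. So more than $n(\sigma,S,p)$ rounds of $a$ reveal $S\cup\{p\}$. This forces $a$ to agree with $\sigma$ at $p$. Hence $\sigma=a$.

*Running time.* The same argument shows that the first $p$ arms of $\sigma$ form the set shown by a strict majority of the counted rounds that reveal $p$. It therefore suffices to test one list for each choice of $S$ and of a round revealing $S$. This takes time $N^k\,\mathrm{poly}(K,E,T)$.

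*Frequent lists are added.* Suppose no list passes (3). Peel $V=A\setminus B$ with width $k-1$, and put $\Lambda=(EQ)^2$. We show by induction that $a\in V$ and $f(a)\ge\Lambda^\ell$ imply $a\in V_\ell$. The case $\ell=0$ is trivial.

Suppose $f(a)\ge\Lambda^{\ell+1}$ and $a\in V_\ell\setminus V_{\ell+1}$. Take a set $S$ of size at most $k-1$ on which no other member of $V_\ell$ agrees with $a$. By induction, every other member of $V$ that agrees with $a$ on $S$ has fewer than $\Lambda^\ell$ rounds. So $1+n(a,S,p)\le E\Lambda^\ell$ for every $p$. On the other hand, $n(a,S)\ge\lfloor f(a)/Q\rfloor\ge E^2Q\Lambda^\ell$. Thus $a$ passes (3), a contradiction.

Lemma 12 with $S=\emptyset$ gives $V_r=\emptyset$, since $\binom k{\le r}>E$. So every true list outside $B$ has fewer than $\Lambda^r$ rounds. Since $B\subseteq A$, the agent selects the active list whenever that list is in $B$. The argument of Appendix B.3 now applies with $D=\Lambda^r$. ∎

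## E Proof of Theorem 8

Use the cube markets with $k=1$ and $N=6$, so that $\gamma=1/48$. For $t\le T-2$, odd rounds are the central edge $\{00,10\}$ and even rounds are the vertex $00$. Round $T-1$ is the vertex $00$. Round $T$ is the vertex $11$ in market $+$ and the vertex $10$ in market $-$.

The environments are $\{00,11\}$ in market $+$ and $\{00,10\}$ in market $-$. Parts 1 and 2 follow from Lemma 9(a)–(c), since every edge round is followed by the vertex $00$.

For part 3, let $m^0$ be the stable matching of $00$. Let $Z$ count the rounds $t<T$ whose realized matching is not $m^0$.

*Deviating is costly in market $+$.* For $t<T$, we claim that
$$\mathrm{reg}_2^+(t)+4\sum_{i\ne2}\mathrm{reg}_i^+(t)\ \ge\ \gamma\,\mathbf 1\{m(t)\ne m^0\}.$$
Every agent $i\ne2$ has its favorite arm in $m^0$, so its regret is nonnegative. If some agent $i\ge3$ is off its arm, that agent loses at least $\frac12$. If all of them are on their arms but agent 1 is not, then arm 2 is taken and agent 1 loses at least $\frac12$. In both cases the left side is at least $-1+2=1$. If only agent 2 is off its arm, then arm 1 is taken, and agent 2 loses at least $\gamma$ by Lemma 9(e). This proves the claim.

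Each agent's expected regret before round $T$ is at most $R+1\le2R$, and the weights in the claim sum to $21$. Hence $\mathbb E^+Z\le42R/\gamma=2016R$.

*Only deviations are informative.* Before round $T$, every feature used by $m^0$ has second coordinate zero. Any other round contributes at most $6\cdot2\varepsilon^2$ to the divergence. So $\mathrm{KL}\le12\varepsilon^2\,\mathbb E^+Z$ over the first $T-1$ rounds. By Pinsker's inequality and the bound on $R$,
$$\mathbb E^-Z\le\mathbb E^+Z+T\sqrt{6\varepsilon^2\,\mathbb E^+Z}\le T/32.$$

*Regret in market $-$.* There are at least $(T-2)/2$ edge rounds. Playing $m^0$ costs agent 2 at least $\frac12$ in an edge round and nothing in a vertex round $00$. Its regret in any other round is at least $-1$. Since $T\ge10^8R\ge10^8$,
$$\mathbb E^-[R_T^{(2)}]\ \ge\ \frac12\Big(\frac{T-2}2-\mathbb E^-Z\Big)-\mathbb E^-Z-1\ \ge\ \frac T4-\frac{3T}{64}-\frac32\ \ge\ \frac T8.\qquad∎$$
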